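# The Price of Extensionality in Description Logics with the Power-Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{ALC}^\Omega$ of Giordano and Policriti extends $\mathcal{ALC}$ with power-set concepts and membership between concepts. Its underlying set theory assumes neither extensionality nor well-foundedness, and it has a polynomial translation into $\mathcal{ALCOI}$. Its authors ask whether standard description logics can also capture the two missing principles. We settle this question for the entailment of conjunctive queries with membership atoms, over sets without urelements.

Under extensionality alone, entailment is Ackermann-complete. We give a translation into $\mathcal{ALCOI}$ and show that no such translation runs in primitive recursive time. Over well-founded extensional sets, entailment is $\Pi^1_1$-complete, so it has no computable translation into any logic with recursively enumerable entailment. Both lower bounds hold without roles and individual names. The second holds for one fixed TBox and one fixed query.

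## 1 Introduction

A description logic that treats its objects as sets must say when two of them are equal. The usual answer is extensionality: sets with the same members coincide. The logic $\mathcal{ALC}^\Omega$ of Giordano and Policriti [11] does without this principle. It allows axioms $C\in D$ between concepts and a concept $\mathtt{Pow}(C)$ of subsets of $C$. It interprets them in a theory $\Omega$ that only describes union, difference, inclusion and power-set.

To see what extensionality changes, suppose that extinct species have no members, and that every list of island fauna mentions an extinct species:
$$\mathit{Extinct}\sqsubseteq \mathtt{Pow}(\bot),\qquad \mathit{IslandList}\sqsubseteq\neg\mathtt{Pow}(\neg \mathit{Extinct}).$$
Suppose also that there are an old island list and a recent one. Under extensionality the two lists share a member, so the conjunctive query
$$\exists x,y,z\,(\mathit{Old}(x)\wedge \mathit{Recent}(y)\wedge z\in x\wedge z\in y)$$
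is entailed. Two anonymous witnesses have been identified. Such an identification can in turn identify the sets that contain them, and so on upwards.

In [11], $\mathcal{ALC}^\Omega$ is translated in polynomial time into $\mathcal{ALCOI}$, with membership represented by a role. This gives an ExpTime bound for satisfiability. Over the models of the translation, conjunctive queries can be answered in 2ExpTime [5]. Section 6 of [11] proposes well-founded extensional variants of the logic, and asks whether extensionality and well-foundedness can be captured in standard description logics too.

We determine how far the translation can be extended if it is to preserve the entailment of conjunctive queries with membership atoms.

- **Extensionality alone** can be captured, at Ackermannian cost. Query entailment is Ackermann-complete (Theorem 1). The lower bound also holds over the hyperset universes of [11], taken without urelements.
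- **Extensionality with well-foundedness** cannot be captured by a computable translation. Query entailment is $\Pi^1_1$-complete (Theorem 2), already for a fixed TBox, a fixed query, and ABoxes consisting of axioms $A\in B$ between concept names.

Both lower bounds hold in the fragment $\mathcal{LC}^\Omega$, whose only constructors are the Boolean ones and $\mathtt{Pow}$. The queries contain no negation, equality or inequality.

Section 2 fixes notation and Section 3 defines the two semantics. Section 4 gives the translation into $\mathcal{ALCOI}$. Section 5 proves the lower bounds and completes the two classifications. Section 6 draws consequences, Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Description logics and conjunctive queries

We use the standard syntax and semantics of $\mathcal{ALC}$ and of $\mathcal{ALCOI}$, its extension with nominals and inverse roles. There is no unique name assumption.

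A *conjunctive query* (CQ) is an existentially closed conjunction of atoms $A(x)$ and $R(x,y)$, where $A$ is a concept name and $R$ a role name. We usually omit the quantifiers. A *match* is an assignment that makes all the atoms true. An interpretation *avoids* a query if the query has no match in it, and avoids a set of queries if it avoids each of them. A knowledge base *entails* $q$ if none of its models avoids $q$. CQ entailment in $\mathcal{ALCOI}$ is in 2ExpTime [5].

### 2.2 The logic $\mathcal{ALC}^\Omega$ and its translation

The theory $\Omega$ has the axioms
$$x\in y\cup z\leftrightarrow x\in y\vee x\in z,\qquad x\in y\setminus z\leftrightarrow x\in y\wedge x\notin z,$$
$$x\subseteq y\leftrightarrow\forall z(z\in x\to z\in y),\qquad x\in \mathit{Pow}(y)\leftrightarrow x\subseteq y.$$

The logic $\mathcal{ALC}^\Omega$ adds to $\mathcal{ALC}$ the constructor $\mathtt{Pow}(C)$ and ABox axioms $C\in D$ and $(C,D)\in R$. Its fragment without roles and individual names is $\mathcal{LC}^\Omega$. The domain $\Delta$ of an interpretation is a transitive set in a model of $\Omega$. The instances of $\mathtt{Pow}(C)$ are the elements of $\Delta$ all of whose members are instances of $C$. We write $\Diamond C$ for $\neg\mathtt{Pow}(\neg C)$, which means "has a member in $C$".

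The translation of [11] uses a role $e$, where $e(x,y)$ means $y\in x$. The concept $C^T$ is obtained by replacing each $\mathtt{Pow}$ with $\forall e$. Each concept $C$ used as a member, or as a component of a pair, receives an individual name $e_C$ and the axiom
$$C^T\equiv\exists e^-.\{e_C\}.\tag{1}$$
Then $C\in D$ becomes $D^T(e_C)$, and $(C,D)\in R$ becomes $R(e_C,e_D)$. The remaining axioms are translated concept by concept.

We call the result $K^T$. We leave out the assertions of [11] that make individuals memberless, since our universes have no urelements.

### 2.3 Ackermannian complexity

Let $F_0(s)=s+1$, $F_{i+1}(s)=F_i^{(s+1)}(s)$ and $F_\omega(s)=F_{s+1}(s)$, where $f^{(n)}$ is the $n$-th iterate of $f$. The class Ack consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Completeness refers to primitive recursive reductions.

The class is unchanged if a primitive recursive function is applied to the time bound, and no Ack-hard problem is primitive recursive [20]. We put $\mathrm{tow}(0)=0$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$.

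## 3 The description logics $\mathcal{ALC}^\Omega_e$ and $\mathcal{ALC}^\Omega_{we}$

**Definition 1.** An *e-interpretation* has as its domain a nonempty transitive set $\Delta$ in an extensional model of $\Omega$. Concept names, role names and individual names denote subsets of $\Delta$, relations on $\Delta$ and elements of $\Delta$.

It satisfies $C\in D$ if some instance of $D$ has exactly the instances of $C$ as its members. Axioms $(C,D)\in R$ are read in the same way.

It is a *we-interpretation* if, in addition, $\Delta$ contains no infinite chain $x_0\ni x_1\ni\cdots$.

The resulting logics are $\mathcal{ALC}^\Omega_e$ and $\mathcal{ALC}^\Omega_{we}$. Queries may contain atoms $y\in x$, which we identify with $e(x,y)$. We write $K\models_e q$ and $K\models_{we}q$ for entailment.

By the Mostowski collapse, we-interpretations are, up to isomorphism, the interpretations over ordinary transitive sets. The variant outlined in [11] also lets role successors distinguish elements. In the absence of roles it agrees with Definition 1, so our lower bounds apply to it.

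**Proposition 1.** *Up to isomorphism, the e-models of $K$ are the models of $K^T$ in which distinct elements have distinct sets of $e$-successors.*

*Proof.* Given an e-model, interpret $e$ as $\ni$, and $e_C$ as the element whose members are the instances of $C$.

Conversely, let $\mathcal U_0$ be the domain of such a model of $K^T$. Form $\mathcal U_{n+1}$ by adding one new element for each subset of $\mathcal U_n$ that is not yet the collection of members of an element. The union of the $\mathcal U_n$ is extensional. The members of any element lie in some $\mathcal U_n$, so all its subsets lie in $\mathcal U_{n+1}$ and its power-set exists in $\mathcal U_{n+2}$. Unions and differences exist likewise. We obtain a model of $\Omega$ in which $\mathcal U_0$ is a transitive set. $\square$

## 4 Translation of $\mathcal{ALC}^\Omega_e$ into $\mathcal{ALCOI}$

Unravelling a model makes an element unique if it can be given a private member. That member needs a private member in turn, so the method works along infinite descending chains. Our translation names the elements for which it fails. The main task is to bound their number.

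Fix $K$ and $q$. By adding an assertion $\top(a)$, assume that $K^T$ has an individual name. Let $\mathit{cl}$ consist of the concept names of $q$ and all subconcepts of the concepts $C^T$, for $C$ in $K$. We write these concepts using $\neg$, $\sqcap$ and $\exists$.

### 4.1 Translating the knowledge base

For $m\ge1$, take new individual names $o_1,\dots,o_m$ and a new role $U$. Put $\mathsf{Nom}=\{o_1\}\sqcup\dots\sqcup\{o_m\}$. The knowledge base $K^T_m$ extends $K^T$ with $\mathsf{Nom}(a)$ for every individual name $a$ of $K^T$, and with
$$\neg\mathsf{Nom}\sqsubseteq\exists e.\neg\mathsf{Nom},\tag{2}$$
$$\{o_i\}\sqsubseteq\{o_j\}\sqcup\exists U.\big(\exists e^-.\{o_i\}\mathbin{\triangle}\exists e^-.\{o_j\}\big)\qquad(i<j).\tag{3}$$
Here $\triangle$ is symmetric difference.

**Proposition 2 (Completeness of the translation).** *For every $m\geq 1$, if $K\models_e q$ then $K^T_m\models q$.*

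*Proof.* Let $N$ be a model of $K^T_m$ avoiding $q$, and let $S=\mathsf{Nom}^N$. The domain of a new interpretation consists of $S$ and all nonempty finite sequences of elements outside $S$. Let $\theta$ fix $S$ and send each sequence to its last entry.

Individual names keep their values, and concept names are pulled back along $\theta$. Put $(x,y)$ in a role $r$ when $(\theta x,\theta y)\in r^N$ and one of the following holds: $x\in S$, or $y\in S$, or $y$ extends $x$ by one entry.

The map $\theta$ is a surjective homomorphism, so $q$ is avoided. Every $r$-successor of $\theta x$ is the image of an $r$-successor of $x$. By induction, $x$ and $\theta x$ therefore satisfy the same concepts of $\mathit{cl}$. The successors of an element of $S$ are all the preimages of its old successors, so (1) is preserved. Hence we have a model of $K^T$.

It remains to check extensionality. Distinct elements of $S$ have different members by (3). By (2), each sequence $\sigma$ has a member $\sigma y$, and this belongs to no other sequence. An element of $S$ that contains $\sigma y$ also contains $\sigma yy$, which $\sigma$ does not. Proposition 1 now applies. $\square$

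### 4.2 Bounding the number of names

Fix an absolute constant $c$ such that $(s(\mathrm{tow}(s)+1))^s\le F_c(s)$ for all $s\ge1$. We need a simple case of the known bounds on controlled sequences [10].

**Lemma 1.** *Let $s\ge1$, and let $v_s>v_{s+1}>\dots>v_{s'}$ in the lexicographic order of $\mathbb N^j$. If the entries of each $v_i$ are at most $F_c(i)$, then $s'<F_{c+2j}(s)$.*

*Proof.* For $j=0$ we have $s'=s$. In dimension $j+1$, split the sequence into at most $F_c(s)+1$ intervals with constant first entry. By induction, an interval that starts at $i$ ends before $F_{c+2j}(i)$. Thus
$$s'<F_{c+2j}^{(F_c(s)+1)}(s)\le F_{c+2j+1}(F_c(s))\le F_{c+2j+2}(s).\qquad\square$$

Let $\exists r_1.D_1,\dots,\exists r_n.D_n$ be the existential concepts in $\mathit{cl}$, and let $k$ be the number of variables of $q$. Let $W$ be the set of words of length at most $k$ over $\{0,\dots,n\}$.

A *label* consists of a subset of $\mathit{cl}$ and a set of pairs $(r,i)$, where $0\le i\le n$ and $r$ is $e$ or a role of $K$ or $q$. Let $\ell$ be the number of labels, and put
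$$b=F_{c+2|W|+2}(|W|+\ell).$$

Now fix an e-model $I$ of $K$ avoiding $q$. The *height* $h(x)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths $j$ of chains $x\ni x_1\ni\dots\ni x_j$. By extensionality and induction, at most $\mathrm{tow}(t)$ elements have height below $t$.

Choose elements $x\cdot i$ as follows.

- For $i\ge1$, if $x$ satisfies $\exists r_i.D_i$, then $x\cdot i$ is a witness.
- If $h(x)\ge1$, then $x\cdot0$ is a member of $x$ of height at least $\min(h(x)-1,b)$.
- In all other cases, $x\cdot i=x$.

Extend the notation to words by $x\cdot\varepsilon=x$ and $x\cdot wi=(x\cdot w)\cdot i$. The label $\lambda(x)$ records the concepts of $\mathit{cl}$ true at $x$ and the pairs $(r,i)$ with $(x,x\cdot i)\in r^I$.

The *pattern* $p_t(x)$ consists of two maps on $W$. The first is the total map $w\mapsto\lambda(x\cdot w)$. The second is the partial map $w\mapsto x\cdot w$, defined when $h(x\cdot w)<t$. Write $p\le p'$ if the total maps agree and the partial map of $p$ is a restriction of that of $p'$. The *size* of a pattern is the size of the domain of its partial map. Note that $p_t(x)\le p_{t+1}(x)$.

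**Lemma 2.** *There is $t<b$ such that, for every $y$ with $h(y)\ge t$, some element $y^+$ satisfies $h(y^+)\ge t+1$ and $p_t(y^+)\le p_t(y)$.*

*Proof.* Let $M_t$ be the set of minimal elements among the patterns $p_t(x)$. The number of these patterns is at most
$$(\ell(\mathrm{tow}(t)+1))^{|W|}\le F_c(t+|W|+\ell).$$
Let $\mu_t\in\mathbb N^{|W|+1}$ count the elements of $M_t$ of sizes $0,\dots,|W|$, in this order.

Suppose $M_{t+1}\ne M_t$, and let $j$ be the least size at which they differ. A pattern $p\in M_{t+1}$ of size $j$ lies above some $p'\in M_t$. If $p'\neq p$, then $p'$ has smaller size, so it also belongs to $M_{t+1}$. This contradicts the minimality of $p$. Thus the size-$j$ part of $M_{t+1}$ is a proper subset of that of $M_t$, and $\mu_{t+1}<\mu_t$ lexicographically.

By Lemma 1, with indices shifted by $|W|+\ell$, the sequence $\mu_0,\dots,\mu_b$ is not strictly decreasing. So $M_t=M_{t+1}$ for some $t<b$.

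Given $y$, choose $p\in M_t$ below $p_t(y)$, and write $p=p_{t+1}(y^+)$. Since $h(y)\ge t$, the partial map of $p$ is undefined at $\varepsilon$. Hence $h(y^+)\ge t+1$. Finally, $p_t(y^+)\le p\le p_t(y)$. $\square$

**Proposition 3 (Soundness of the translation).** *Let $m$ be $\mathrm{tow}(b)$ plus the number of individual names of $K^T$. If $K^T_m\models q$, then $K\models_e q$.*

*Proof.* From the model $I$ above we build a model $N$ of $K^T_m$ avoiding $q$. Take $t$ from Lemma 2. Call an element *low* if its height is below $t$, and *high* otherwise. Let $S$ consist of the low elements and the values of the individual names of $K^T$. Then $|S|\le m$.

The domain of $N$ consists of $S$ and a forest of new *nodes*. Each element $v$ has a *source* $\bar v$ in $I$, with $\bar s=s$ for $s\in S$. There is one root with source $y$ for every high $y$. For a node $u$ and $0\le i\le n$, consider $y=\bar u^{+}\cdot i$. If $y$ is high, then $ui$ is a new child of $u$ with source $y$. If $y$ is low, then $ui$ denotes $y\in S$ itself.

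Individual names keep their values, and concept names are pulled back from the sources. A role $r$ has these edges:

- (E1) $(s,v)$, if $s\in S$, $v$ is a root or lies in $S$, and $(s,\bar v)\in r^I$;
- (E2) $(u,ui)$, if $u$ is a node and $(r,i)$ belongs to $\lambda(\bar u)=\lambda(\bar u^+)$;
- (E3) $(e_C^I,u)$, if $r=e$, $u$ is a node and $\bar u\in(C^T)^I$.

Let $o_1,\dots,o_m$ enumerate $S$, with repetitions if needed, and let $U$ be the universal relation.

*$N$ is a model.* For each $r$-edge $(v,v')$ of $N$, there is an $r$-edge of $I$ whose ends have the labels of $\bar v$ and $\bar v'$. Existential witnesses are supplied by (E1) for elements of $S$ and by (E2) for nodes. By induction, $v$ and $\bar v$ satisfy the same concepts of $\mathit{cl}$.

Role assertions hold by (E1), and (1) holds by (E1) and (E3). For every node $u$, the element $\bar u^+\cdot0$ is a high member of $\bar u^+$, which gives (2). Two distinct elements of $S$ differ in $I$ on some member. That member, or its root if it is high, separates them in $N$, which gives (3).

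*$N$ avoids $q$.* We first prove the following claim for nodes $u$ and words $w\in W$ such that $uw$ is defined:

> $(*)$ The elements $\bar u\cdot w$ and $\overline{uw}$ have the same label. If $uw\in S$, they are equal.

We use induction on $|w|$. The case $w=\varepsilon$ is trivial. Let $w=iw'$, and recall that $\overline{ui}=\bar u^+\cdot i$. The claim with $\bar u^+\cdot w$ in place of $\bar u\cdot w$ is immediate if $w'=\varepsilon$. Otherwise it is the induction hypothesis for $ui$ and $w'$. If $uw\in S$, then $uw$ is low. So $p_t(\bar u^+)\le p_t(\bar u)$ transfers both assertions to $\bar u\cdot w$.

Suppose now that $q$ has a match in $N$. Split the nodes in its image into components connected by the parent–child relation. Each component has a top node $u$, and its nodes have the form $uw$ with $|w|<k$. Define $\theta(uw)=\bar u\cdot w$, and let $\theta$ fix $S$.

By $(*)$, the map $\theta$ preserves concept names, and by $(*)$ and (1) it preserves edges of kind (E3). It preserves edges of kind (E1), because a root is the top of its component. For an $r$-edge $(uw,uwi)$ of kind (E2), we have $\theta(uwi)=\theta(uw)\cdot i$. This holds by definition if $uwi$ is a node, and by $(*)$ otherwise. Since $(r,i)\in\lambda(\theta(uw))$, the edge is preserved.

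Composing the match with $\theta$ gives a match in $I$, a contradiction. $\square$

The number $b$ is at most $F_\omega$ of an elementary function of the input size. Constructing $K^T_m$ and deciding whether it entails $q$ takes time primitive recursive in $b$. We obtain:

**Corollary 1.** *CQ entailment in $\mathcal{ALC}^\Omega_e$ is in* Ack.

## 5 Lower bounds by encoding into $\mathcal{LC}^\Omega$

Section 5.1 lets us work with ordinary roles and with several forbidden queries. Section 5.2 builds numerals and a grid together: the cells already built witness inequalities between numerals, and these inequalities force the next cells to be correct. Section 5.3 makes this induction work without well-foundedness. Section 5.4 uses well-foundedness to force an infinite grid.

### 5.1 Encoding records as sets

Fix a *set role* $R_0$ and *fields* $R_1,\dots,R_m$.

**Definition 2.** An $\mathcal{ALC}$ interpretation is *keyed* if $x=y$ whenever $x$ and $y$ have the same successors for every role and at most one successor for each field. It is *well-founded* if the union of its roles has no infinite path. A *record structure* is a keyed, well-founded interpretation whose fields are partial functions. A CQ is *loop-free* if its role atoms form no directed cycle.

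Let $K=(\mathcal T,\mathcal A)$ be an $\mathcal{ALC}$ knowledge base over these roles. Assume that $\mathcal A$ is nonempty and that its concept assertions use only concept names. Let $Q=\{q_1,\dots,q_n\}$ be a set of loop-free CQs with disjoint variables. We define, in polynomial time, an $\mathcal{LC}^\Omega$ knowledge base $K^\circ$ and a single CQ $q^\circ$. All auxiliary concept names are new.

As in [8, 11], a field is represented by two membership steps. Here the intermediate set must also be unique, so we tag it. Put
$$\zeta_0=\mathtt{Pow}(\bot),\qquad \zeta_{i+1}=\mathtt{Pow}(\zeta_i)\sqcap\neg\mathtt{Pow}(\bot).$$
In an e-interpretation, each $\zeta_i$ has at most one instance. The map $C\mapsto C^\circ$ fixes concept names, commutes with the Boolean constructors, and treats $\exists$ as $\neg\forall\neg$. For $i\geq 1$,
$$(\forall R_0.C)^\circ=\mathtt{Pow}(\neg O\sqcup C^\circ),\qquad(\forall R_i.C)^\circ=\mathtt{Pow}(\neg U_i\sqcup\mathtt{Pow}(\neg O\sqcup C^\circ)).$$

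The TBox of $K^\circ$ contains $O\sqcap C^\circ\sqsubseteq D^\circ$ for each $C\sqsubseteq D$ in $\mathcal T$, together with
$$O\sqsubseteq\Diamond\zeta_0\sqcap\mathtt{Pow}(\zeta_0\sqcup O\sqcup U_1\sqcup\dots\sqcup U_m),\tag{4}$$
$$O\sqsubseteq\mathtt{Pow}\big(\neg U_i\sqcup(\mathtt{Pow}(O\sqcup\zeta_{i+1})\sqcap\Diamond O\sqcap\Diamond\zeta_{i+1})\big)\qquad(1\le i\le m),\tag{5}$$
$$O\sqsubseteq V\sqcap G_1\sqcap\dots\sqcap G_n.\tag{6}$$

Each individual $a$ becomes a concept name $B_a$, with the axiom $B_a\in O$. The assertion $A(a)$ becomes $B_a\in A$, and $R_0(a,a')$ becomes $B_{a'}\in B_a$. For $i\ge1$, the assertion $R_i(a,a')$ becomes $B_{a'}\in F$, $F\in B_a$ and $F\in U_i$, with a new name $F$.

To merge the queries we adapt the disjunction gadget of [12, 3]. Obtain $q_j'$ from $q_j$ as follows. Add $V(x)$ for each variable $x$. Replace $R_0(x,y)$ with $y\in x$. For $i\geq1$, replace $R_i(x,y)$ with $y\in w\wedge w\in x\wedge U_i(w)$, where $w$ is new. Then add these axioms for each $j$:

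- $J_y\in J_x$ for each atom $y\in x$ of $q'_j$, and $J_x\in A$ for each atom $A(x)$ of $q_j'$;
- $J_x\in H_j$ for each variable $x$ of $q_j$;
- $G_j\in P_j$, $\ H_j\in P_j$, $\ S_j\in\mathsf{Sel}$, $\ G_j\in S_j$, and $H_i\in S_j$ for all $i\ne j$.

Finally, let
$$q^\circ=\mathsf{Sel}(z)\wedge\bigwedge_{j=1}^n\Big(s_j\in z\wedge P_j(s_j)\wedge q_j'\wedge\bigwedge_{x\in\mathrm{var}(q_j)}x\in s_j\Big).$$
The query $q^\circ$ and the TBox of $K^\circ$ do not depend on $\mathcal A$. Every ABox axiom of $K^\circ$ relates two concept names.

**Proposition 4 (Soundness and completeness of the encoding).**

1. *If $K^\circ$ has an e-model avoiding $q^\circ$, then $K$ has a keyed model avoiding $Q$. If the former is a we-model, the latter is well-founded.*
2. *If some record structure satisfies $K$ and avoids $Q$, then $K^\circ$ has a we-model avoiding $q^\circ$. If the former is finite, so is the latter.*

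*Proof.* (1) Restrict the domain to the instances of $O$. Let $R_0(x,y)$ mean $y\in x$. For $i\ge1$, let $R_i(x,y)$ mean that $y\in w\in x$ for some instance $w$ of $U_i$. Interpret $a$ as the element whose members are the instances of $B_a$.

By induction, $C$ holds at $x$ in the new interpretation exactly when $C^\circ$ holds there in the old one. So $K$ is satisfied. Well-foundedness is inherited.

Suppose $x$ has at most one successor for each field. By (4) and (5), its members are exactly:

- the instance of $\zeta_0$;
- its $R_0$-successors;
- for each field $R_i$ with a successor $y$, the set whose members are $y$ and the instance of $\zeta_{i+1}$.

So the interpretation is keyed, by extensionality.

A match of $q_j$ would extend to a match of $q^\circ$. Send $z$ to $S_j$ and $s_j$ to $G_j$, using (6). For $i\ne j$, send $s_i$ to $H_i$ and each variable $x$ of $q_i'$ to $J_x$. Hence $Q$ is avoided.

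(2) Put $z_0=\emptyset$ and $z_{i+1}=\{z_i\}$. Define the *code* of a record by well-founded recursion:
$$\hat x=\{\emptyset\}\cup\{\hat y: R_0(x,y)\}\cup\{\{\hat y,z_{i+1}\}: i\ge1,\ R_i(x,y)\}.$$
Call the sets $\{\hat y,z_{i+1}\}$ occurring here *$i$-wrappers*. Codes contain $\emptyset$. Wrappers have two members and do not contain $\emptyset$. The sets $z_i$ with $i\ge2$ have one member and do not contain $\emptyset$. Thus a code determines the codes of the successors for each role. Since the structure is keyed, induction shows that coding is injective.

Give each of the names $J_x,G_j,H_j,S_j$ two private *markers*, chosen among the $z_i$ with $i>m+1$. Interpret such a name as the set consisting of its markers, the sets that the ABox declares to be its members and, for $G_j$, all codes. This recursion terminates because the queries are loop-free. The markers make these *auxiliary sets* different from one another, and from all codes, wrappers and sets $z_i$.

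Let $\Delta$ consist of the codes, the wrappers, the auxiliary sets and a sufficiently long finite initial segment of the $z_i$. It is transitive. Interpret the remaining names as follows.

- $O$ consists of the codes. The name $B_a$ denotes the code of $a$, and each $F$ denotes the appropriate wrapper.
- An original name $A$ contains the codes of its instances, $V$ contains all codes, and $U_i$ contains all $i$-wrappers.
- The original names and $V,U_i,P_j,\mathsf{Sel}$ also contain the auxiliary sets required by the ABox, and nothing else.

No auxiliary set is a member of a code or of a wrapper. Hence (4)–(6) and the ABox hold, and the construction in part (1) recovers the given record structure. So all of $K^\circ$ holds.

In a match of $q^\circ$, the variable $z$ must denote some $S_j$, and then $s_j$ must denote $G_j$. The variables of $q_j$ denote elements of $G_j\cap V$, which are codes. This yields a match of $q_j$ in the record structure, which is impossible. $\square$

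### 5.2 Numerals, cells and computations

Fix $d\ge0$. A *declaration* $R:C\to D$ stands for the axioms $\exists R.\top\equiv C$ and $\top\sqsubseteq\forall R.D$. Write $\mathsf{Num}$ for $\mathsf{Zero}\sqcup\mathsf{Succ}$.

The TBox $\mathcal T_d$ makes $\mathsf{Zero}$, $\mathsf{Succ}$ and $\mathsf{Cell}$ pairwise disjoint, and declares the fields
$$\mathsf{top}:\mathsf{Succ}\to\mathsf{Cell},\qquad\mathsf{col},\mathsf{row}:\mathsf{Cell}\to\mathsf{Num},\qquad \mathsf{hand}_1,\dots,\mathsf{hand}_d:\mathsf{Big}\to\mathsf{Num},$$
$$\mathsf{left}:\exists\mathsf{col}.\mathsf{Succ}\to\mathsf{Cell},\qquad\mathsf{down}:\exists\mathsf{row}.\mathsf{Succ}\to\mathsf{Cell}.$$
It contains $\mathsf{Num}\sqcup\mathsf{Cell}\sqsubseteq\forall R.\bot$ for every other role $R$ in use, including $R_0$, and the axioms
$$\mathsf{Big}\equiv\exists\mathsf{top}.(\exists\mathsf{col}.\mathsf{Succ}\sqcup\exists\mathsf{row}.\mathsf{Succ}),\qquad\exists\mathsf{col}.\mathsf{Zero}\sqcup\exists\mathsf{left}.\exists\mathsf{down}.\mathsf{Up}\sqsubseteq\mathsf{Up}.$$

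The intended models are the record structures $\mathcal G_\kappa$, for $1\le\kappa\le\omega$. Their elements are the natural numbers $k\le\kappa$ and the pairs $(i,j)$ with $i,j<\kappa$.

- The top of $k+1$ is $(k,k)$.
- The pair $(i,j)$ has column $i$ and row $j$. Its left and down successors are $(i-1,j)$ and $(i,j-1)$, when these exist.
- $\mathsf{Big}$ holds of the numbers $k\ge2$, and $\mathsf{Up}$ of the pairs with $i\le j$.
- For now, $\mathsf{hand}_j(k)$ may be any number below $k$.

Let $a\prec b$ abbreviate the positive formula
$$\exists t,p,g\ \big(\mathsf{top}(b,t)\wedge\mathsf{row}(t,p)\wedge\mathsf{row}(g,p)\wedge\mathsf{col}(g,a)\wedge\mathsf{Up}(g)\big).$$
In $\mathcal G_\kappa$ it defines the strict order on numbers.

For a sequence $u$ of roles, $u(x,a)$ says that $a$ is reached from $x$ along $u$. Let $u\approx v$ denote the two queries
$$u(x,a)\wedge v(x,b)\wedge a\prec b\qquad\text{and}\qquad u(x,a)\wedge v(x,b)\wedge b\prec a.$$
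The set $Q_d$ of forbidden queries contains
$$\mathsf{col}\approx\mathsf{col},\qquad\mathsf{row}\approx\mathsf{row},\qquad\mathsf{top}.\mathsf{col}\approx\mathsf{top}.\mathsf{row},$$
$$\mathsf{left}.\mathsf{row}\approx\mathsf{row},\qquad\mathsf{left}.\mathsf{col}\approx\mathsf{col}.\mathsf{top}.\mathsf{row},$$
$$\mathsf{down}.\mathsf{col}\approx\mathsf{col},\qquad\mathsf{down}.\mathsf{row}\approx\mathsf{row}.\mathsf{top}.\mathsf{row},$$
and, for $1\le j\le d$,
$$\mathsf{top}(x,g)\wedge\mathsf{top}(x',g)\wedge\mathsf{hand}_j(x,a)\wedge\mathsf{hand}_j(x',b)\wedge a\prec b,\tag{7}$$
$$\mathsf{top}.\mathsf{row}(x,a)\wedge\mathsf{hand}_j(x,b)\wedge a\prec b.\tag{8}$$

Every $\mathcal G_\kappa$ satisfies $\mathcal T_d$ and avoids $Q_d$. The formula $a\prec b$ adds no cycle and no directed path between its free variables. So these queries, and those added later, are loop-free.

For the next three lemmas, fix a keyed model of $\mathcal T_d$ avoiding $Q_d$. It need not be well-founded.

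**Definition 3.** The *standard* elements and their *indices* are defined inductively.

- A *$0$-numeral* is an instance of $\mathsf{Zero}$.
- An *$(i,j)$-cell* is an instance of $\mathsf{Cell}$ whose column successors are $i$-numerals and whose row successors are $j$-numerals. If $i>0$, its left successors must be $(i-1,j)$-cells. If $j>0$, its down successors must be $(i,j-1)$-cells.
- A *$(k+1)$-numeral* is an instance of $\mathsf{Succ}$ whose top successors are $(k,k)$-cells and whose hand successors are standard numerals of index at most $k$.

By the declarations, an $(i,j)$-cell has a left successor exactly when $i>0$, and a down successor exactly when $j>0$. Since $\mathsf{Zero}$ and $\mathsf{Succ}$ are disjoint, induction shows that an element has at most one index.

**Lemma 3.** *For every $k$:*

- *(a) there is at most one $k$-numeral;*
- *(b) for $i,j\le k$, there is at most one $(i,j)$-cell;*
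- *(c) if $a$ is an $i$-numeral with $i\le k$, and $b$ is a $(k+1)$-numeral, then $a\prec b$.*

*Proof.* We use induction on $k$.

(a) A $0$-numeral has no successors, so it is unique because the model is keyed. For $k>0$, let $x,x'$ be $k$-numerals, possibly equal. By the induction hypothesis they have the same unique top successor. So both or neither are in $\mathsf{Big}$.

Any $\mathsf{hand}_j$-successor of $x$ and any of $x'$ have indices below $k$. These indices agree, by (7) and the earlier cases of (c). The successors are therefore equal, by the earlier cases of (a). Since the model is keyed, $x=x'$.

(b) Use induction on $i+j$. All the successors of an $(i,j)$-cell are uniquely determined, and the model is keyed.

(c) Let $t$ be a top successor of $b$. From $t$, take $k-i$ left steps to an $(i,k)$-cell $g$. By induction on $i$, every $(i,j)$-cell with $i\le j$ is in $\mathsf{Up}$. By (a), the column successor of $g$ is $a$, and $g$ and $t$ have the same row successor. $\square$

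Consequently, if $u\approx v$ is avoided, two standard numerals reached from one element along $u$ and $v$ are equal.

**Lemma 4.**

- *(a) Let $\mathcal C$ be a set of instances of $\mathsf{Cell}$ that is closed under left and down successors. If all their column and row successors are standard, then every element of $\mathcal C$ is standard.*
- *(b) An instance of $\mathsf{Succ}$ is standard if all its successors are standard.*

*Proof.* (a) By $\mathsf{col}\approx\mathsf{col}$ and $\mathsf{row}\approx\mathsf{row}$, each $g\in\mathcal C$ has one column index $i$ and one row index $j$. The two conditions on $\mathsf{left}$ give each left successor the indices $(i-1,j)$. The two conditions on $\mathsf{down}$ give each down successor the indices $(i,j-1)$. By induction on $i+j$, the element $g$ is an $(i,j)$-cell.

(b) By $\mathsf{top}.\mathsf{col}\approx\mathsf{top}.\mathsf{row}$, all top successors are $(k,k)$-cells for a single $k$. By (8) and Lemma 3(c), all hand successors have index at most $k$. $\square$

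We now put a computation on the grid. Let $M$ be a deterministic Turing machine with alphabet $\Sigma$ and one tape, infinite to the right. A left move on square $0$ leaves the head in place, and $M$ idles instead of halting.

There are three *signals*, $\mathsf{Acc}$, $\mathsf{Mark}$ and $\mathsf{Fill}$, associated with disjoint sets of states. The machine *issues* $\sigma$ at time $k$ if it then scans square $0$ in a state associated with $\sigma$.

Let $\Gamma$ consist of $\Sigma$ and the state–symbol pairs, and let $\Gamma_\sigma$ consist of the pairs whose state is associated with $\sigma$. The next content of a square is a function $\delta(\gamma,\gamma',\gamma'')$ of its content $\gamma'$ and the contents of its neighbours. For square $0$ it is a function $\delta_0(\gamma',\gamma'')$.

We use the elements of $\Gamma$ and the signals as concept names. The TBox $\mathcal T_M$ says that every cell is in exactly one $\gamma\in\Gamma$. For all $\gamma,\gamma',\gamma''$ and all signals $\sigma$, it also contains
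$$\exists\mathsf{row}.\mathsf{Zero}\sqcap\exists\mathsf{col}.\mathsf{Succ}\sqsubseteq\textstyle\bigsqcup\Sigma,\qquad\mathsf{Origin}\sqsubseteq\exists\mathsf{col}.\mathsf{Zero}\sqcap\exists\mathsf{row}.\mathsf{Zero},$$
$$\exists\mathsf{down}.(\gamma''\sqcap\exists\mathsf{left}.(\gamma'\sqcap\exists\mathsf{left}.\gamma))\sqsubseteq\forall\mathsf{left}.\delta(\gamma,\gamma',\gamma''),$$
$$\exists\mathsf{down}.(\gamma''\sqcap\exists\mathsf{left}.(\gamma'\sqcap\exists\mathsf{col}.\mathsf{Zero}))\sqsubseteq\forall\mathsf{left}.\delta_0(\gamma',\gamma''),$$
$$\sigma\equiv(\exists\mathsf{col}.\mathsf{Zero}\sqcap\textstyle\bigsqcup\Gamma_\sigma)\sqcup\exists\mathsf{left}.\sigma.$$

For a word $w=w_0\cdots w_n$, the ABox $\mathcal A_w$ has individuals $c_0,\dots,c_n$. It asserts $\mathsf{Origin}(c_0)$, and gives $c_0$ the pair formed by the initial state and $w_0$. For $i\ge1$, it asserts $w_i(c_i)$ and $\mathsf{left}(c_i,c_{i-1})$.

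If $\kappa>n$, the run of $M$ on any tape $w\alpha$, with $\alpha\in\Sigma^\omega$, expands $\mathcal G_\kappa$ to a model of $\mathcal T_M$ and $\mathcal A_w$. Conversely:

**Lemma 5.** *Suppose that the fixed model also satisfies $\mathcal T_M$ and $\mathcal A_w$, and that all instances of $\mathsf{Num}\sqcup\mathsf{Cell}$ are standard. Then there is $\alpha\in\Sigma^\omega$ with the following property. Whenever a $(k+1)$-numeral exists, it satisfies $\exists\mathsf{top}.\sigma$ exactly when $M$, run on $w\alpha$, issues $\sigma$ at time $k$.*

*Proof.* By induction, $c_i$ is the $(i,0)$-cell. So the cells of row $0$ spell a finite or infinite prefix of the initial configuration on some tape $w\alpha$.

If a $(k+1)$-numeral exists, so do all $(i,j)$-cells with $i,j\le k$, and they are unique. For $i+j\le k$, the $(i,j)$-cell carries the content of square $i$ at time $j$. This follows by induction on $j$, applying the transition axioms at the $(i+1,j)$-cell. In particular the $(0,k)$-cell is correct, and the last axiom carries its signal to the $(k,k)$-cell. $\square$

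### 5.3 The lower bound under extensionality alone

Without well-foundedness, a model could contain nonstandard numerals on which $\prec$ detects nothing. We use the hands as a clock that excludes them. The values of the hands are themselves numerals, so the clock must also show that its own values are standard.

For $0\le j\le d$, define
$$a\sim_jb\ :=\ \mathsf{Big}(a)\wedge\mathsf{Big}(b)\wedge\bigwedge_{1\le i\le j}\exists z\,(\mathsf{hand}_i(a,z)\wedge\mathsf{hand}_i(b,z)),$$
$$a<_jb\ :=\ \bigvee_{1\le i\le j}\big(a\sim_{i-1}b\wedge\exists z,z'(\mathsf{hand}_i(a,z)\wedge\mathsf{hand}_i(b,z')\wedge z\prec z')\big).$$
Let $a\le_jb$ be the disjunction of these two formulas.

Below, $P$ ranges over $\{\mathsf{col},\mathsf{row}\}$ and $F$ over $\{\mathsf{left},\mathsf{down}\}$. Obtain $\mathcal T_d^+$ from $\mathcal T_d$ by adding
$$\exists F.\exists P.\mathsf{Big}\sqsubseteq\forall P.\mathsf{Big}.\tag{9}$$
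Obtain $Q_d^+$ from $Q_d$ by adding one CQ for each disjunct of
$$\mathsf{hand}_j(x,y)\wedge x\le_{j-1}y\qquad(1\le j\le d),\tag{10}$$
$$\mathsf{top}.P(x,y)\wedge x\le_dy,\tag{11}$$
$$P(g,a)\wedge F.P(g,b)\wedge a<_db.\tag{12}$$
Both $\mathcal T_d^+$ and $Q_d^+$ have size polynomial in $d$.

**Proposition 5 (Soundness of the clock).** *Let $d\ge1$. In every keyed model of $\mathcal T_d^+$ avoiding $Q_d^+$, all instances of $\mathsf{Num}\sqcup\mathsf{Cell}$ are standard.*

*Proof.* By Lemma 4(a), it suffices to treat $\mathsf{Num}$. An instance of $\mathsf{Num}$ outside $\mathsf{Big}$ is standard: either it is in $\mathsf{Zero}$, or it has no hands and all its top successors are $(0,0)$-cells.

For $y$ in $\mathsf{Big}$, define its *reading* $v(y)\in\{-1,0,1,\dots\}^d$. The $j$-th entry is the least index of a standard $\mathsf{hand}_j$-successor of $y$, or $-1$ if there is none. Readings are well-ordered lexicographically. Considering the first entry at which two readings differ, Lemma 3 gives:

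> $(\dagger)$ If the first $j$ entries of $v(a)$ are nonnegative and $v(a)\le v(b)$, then $a\le_jb$. If all entries of $v(a)$ are nonnegative and $v(a)<v(b)$, then $a<_db$.

Suppose some instance of $\mathsf{Num}$ is nonstandard, and choose one, $x$, with least reading. Call an instance of $\mathsf{Num}$ *early* if it is outside $\mathsf{Big}$ or has a reading below $v(x)$. Early elements are standard.

We first show, by induction on $j$, that every $\mathsf{hand}_j$-successor $y$ of $x$ is early. By the induction hypothesis, the first $j-1$ entries of $v(x)$ are nonnegative. If $y$ were not early, $(\dagger)$ would give $x\le_{j-1}y$, a match of (10). It follows that all entries of $v(x)$ are nonnegative.

Let $\mathcal C$ be the set of instances of $\mathsf{Cell}$ whose column and row successors are all early. By $(\dagger)$ and (11), every top successor of $x$ lies in $\mathcal C$.

We claim that $\mathcal C$ is closed under left and down successors. Otherwise there are $g\in\mathcal C$ and an element $b$, not early, with $F.P(g,b)$. Let $a$ be a $P$-successor of $g$. As $b$ is in $\mathsf{Big}$, so is $a$, by (9). Since $a$ is early, it is standard and its reading has nonnegative entries. Moreover $v(a)<v(x)\le v(b)$. Hence $a<_db$, a match of (12).

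By Lemma 4(a), the top successors of $x$ are standard. So are its hand successors. By Lemma 4(b), $x$ is standard, a contradiction. $\square$

The clock can nevertheless run for a very long time. For $s\ge1$, put $\Phi_0(s)=s+1$ and $\Phi_{i+1}(s)=\Phi_i^{(s)}(s)$.

**Proposition 6 (Capacity of the clock).** *Let $d\ge1$ and $\kappa=\Phi_d(2)-1$. The hands of $\mathcal G_\kappa$ can be chosen so that it satisfies $\mathcal T_d^+$ and avoids $Q_d^+$.*

*Proof.* The interval $[2,\Phi_d(2))$ is the only block of level $0$. A block of level $j-1$ has the form $[s,\Phi_{d-j+1}(s))$. Split it into the following $s$ blocks of level $j$:
$$\big[\Phi_{d-j}^{(t)}(s),\ \Phi_{d-j}^{(t+1)}(s)\big)\qquad(0\le t<s).$$
Set $\mathsf{hand}_j(k)=t$ for every $k$ in the block numbered $t$. Then $t<s\le k$, as required of a hand.

On numbers at least $2$, the formulas $\sim_j$ and $<_j$ now mean "in the same block of level $j$" and "in an earlier block of level $j$". Since $t<s$, the value $\mathsf{hand}_j(k)$ is either below $2$ or in an earlier block of level $j-1$ than $k$. So (10) is avoided.

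Blocks of level $d$ are singletons, so $<_d$ is the usual order on numbers at least $2$. Hence (11) and (12) are avoided. Axiom (9) holds because left and down steps do not increase coordinates. $\square$

**Theorem 1.** *CQ entailment in $\mathcal{ALC}^\Omega_e$ is* Ack*-complete. Hardness holds for $\mathcal{LC}^\Omega$, over every class of e-interpretations that contains all finite we-interpretations.*

*Proof.* The upper bound is Corollary 1.

Let $L\in\text{Ack}$. Choose a machine $M$ that receives an input $u$ between two end markers and treats the rest of the tape as blank, moving the right marker when it needs space. Let $w$ be this marked input. If $u\notin L$, the machine never issues $\mathsf{Acc}$. If $u\in L$, it issues $\mathsf{Acc}$ at every time from $F_\omega(p)$ on, where $p\geq|w|$ is primitive recursive in $|u|$.

The functions $\Phi_i$ are strictly increasing. Induction on $i$ gives $\Phi_i(s+1)\ge F_i(s)+1$ and $\Phi_i(2)\ge i+3$. For $d=p+2$, therefore,
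$$\Phi_d(2)=\Phi_{p+1}(\Phi_{p+1}(2))\ge\Phi_{p+1}(p+1)+3>F_\omega(p)+2.$$

Let $K$ consist of $\mathcal T_d^+$, $\mathcal T_M$ and $\mathcal A_w$, the axiom $\mathsf{Goal}\sqsubseteq\exists\mathsf{top}.\mathsf{Acc}$, and an assertion $\mathsf{Goal}(a)$ for a new individual $a$. Encode $K$ and $Q_d^+$ as $K^\circ$ and $q^\circ$.

If $u\in L$, expand the structure of Proposition 6 by the run of $M$, and interpret $a$ as $\kappa$. By Proposition 4(2), $K^\circ$ has a finite we-model avoiding $q^\circ$.

Conversely, suppose $K^\circ$ has any e-model avoiding $q^\circ$. By Proposition 4(1), Proposition 5 and Lemma 5, the machine issues $\mathsf{Acc}$. Hence $u\in L$.

This is a primitive recursive reduction of $L$ to non-entailment over any of the classes in the statement. The class Ack is closed under complement. $\square$

### 5.4 The complexity over well-founded sets

From now on $d=0$, and there is no clock. In a well-founded keyed model of $\mathcal T_0$ avoiding $Q_0$, all instances of $\mathsf{Num}\sqcup\mathsf{Cell}$ are standard. This follows from Lemma 4 by well-founded induction. For a cell $g$, take as $\mathcal C$ the cells reachable from $g$ by zero or more left and down steps.

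We want to force infinitely many $\mathsf{Mark}$ signals. An inclusion in $\mathcal{LC}^\Omega$ can demand members of a set, but cannot demand a new set above it. We therefore argue by counting. The model will have to use up every nonempty set of *tokens* below each token. Two disjoint nonempty sets of tokens will be required to remain unused, and this is impossible if there is a last token.

Let $L$ be a $\Sigma^1_1$-complete language. By Kleene's normal form [19], there is a decidable predicate $\Theta$ such that
$$u\in L\iff\exists f\in\mathbb N^{\mathbb N}\ \forall s\ge1\ \ \Theta(u,\langle f(0),\dots,f(s-1)\rangle).$$

Our fixed machine $M$ runs on $w\alpha$, where $w$ is $u$ between end markers. As it extends its workspace, it records the symbols of $\alpha$ as bits, through a fixed surjection $\Sigma\to\{0,1\}$. It reads these bits as $1^{f(0)}01^{f(1)}0\cdots$.

In stage $s=1,2,\dots$, it reads $f(s-1)$ and tests $\Theta$. If the reading never ends or the test fails, it issues no further signal. Otherwise it issues $\mathsf{Mark}$ once, then issues $\mathsf{Fill}$ exactly $2^{s-1}$ times, and starts the next stage. Thus:

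- $u\in L$ exactly when some $\alpha$ produces infinitely many $\mathsf{Mark}$ signals;
- for every $\alpha$, the $s$-th $\mathsf{Mark}$ signal, if there is one, is preceded by exactly $2^{s-1}-1$ $\mathsf{Fill}$ signals.

Let $K_u$ extend $(\mathcal T_0\cup\mathcal T_M,\mathcal A_w)$ as follows. There are new concepts $\mathsf{Holder}$ and $\mathsf{Bag}$, disjoint from each other and from $\mathsf{Num}\sqcup\mathsf{Cell}$. We declare three new fields and the set role $R_0=\mathsf{has}$:
$$\mathsf{idx}:\mathsf{Holder}\to\mathsf{Num},\qquad\mathsf{prev}:\exists\mathsf{idx}.\mathsf{Succ}\to\mathsf{Holder},$$
$$\mathsf{bag}:\exists\mathsf{idx}.\exists\mathsf{top}.\mathsf{Fill}\to\mathsf{Bag}\sqcap\mathsf{Used},\qquad\mathsf{has}:\mathsf{Bag}\to\exists\mathsf{idx}.\exists\mathsf{top}.\mathsf{Mark}.$$
We add the assertions $E_0(a_0)$ and $E_1(a_1)$, with
$$E_0\sqsubseteq\mathsf{Bag}\sqcap\neg\mathsf{Used}\sqcap\forall\mathsf{has}.\mathsf{Even},\qquad E_1\sqsubseteq\mathsf{Bag}\sqcap\neg\mathsf{Used}\sqcap\forall\mathsf{has}.\neg\mathsf{Even}.$$

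Let $Q$ extend $Q_0$ with $\mathsf{idx}\approx\mathsf{idx}$, with $\mathsf{prev}.\mathsf{idx}\approx\mathsf{idx}.\mathsf{top}.\mathsf{row}$, and with
$$\mathsf{bag}(x,y)\wedge\mathsf{bag}(x',y)\wedge\mathsf{idx}(x,a)\wedge\mathsf{idx}(x',b)\wedge a\prec b,\tag{13}$$
$$\mathsf{idx}.\mathsf{top}.\mathsf{row}(x,a)\wedge\mathsf{bag}.\mathsf{has}.\mathsf{idx}(x,b)\wedge a\prec b.\tag{14}$$

**Proposition 7 (Soundness and completeness of the reduction).** *If $K_u$ has a well-founded keyed model avoiding $Q$, then that model is infinite and $u\in L$. If $u\in L$, then some record structure satisfies $K_u$ and avoids $Q$.*

*Proof.* Take a well-founded keyed model avoiding $Q$, and the run given by Lemma 5. Call $k$ a *mark position* or a *fill position* if the corresponding signal is issued at time $k-1$. Let $m_1<m_2<\cdots$ be the mark positions.

Each holder has exactly one $\mathsf{idx}$-successor, whose index we call the index of the holder. A holder of positive index $k$ has $\mathsf{prev}$-successors, and they have index $k-1$. A *token* is a holder whose index is a mark position.

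The only successors of a bag are its $\mathsf{has}$-successors. They form a nonempty set of tokens, and this set determines the bag because the model is keyed. By (13), holders of different indices never share a bag. By (14), the tokens in a bag of a holder have smaller indices than that holder.

The bag $a_0$ contains a token. Suppose the indices of tokens are bounded, and let $m_r$ be the largest. Following $\mathsf{prev}$, we find holders of every index up to $m_r$. We prove two statements by induction on $s=1,\dots,r$:

- (i) every bag whose tokens all have index below $m_s$ is in $\mathsf{Used}$;
- (ii) for each $k\le m_s$, there is exactly one holder of index $k$.

There are exactly $s-1$ tokens of index below $m_s$. This is trivial for $s=1$, and otherwise follows from (ii) for $s-1$. So at most $2^{s-1}-1$ bags consist only of these tokens.

There are exactly $2^{s-1}-1$ fill positions below $m_s$. Each has a holder with at least one such bag, and different positions have different bags. Therefore all these bags are used, which is (i). Moreover, the holders at each such position have only one bag between them.

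Statement (ii) now follows by induction on $k$. Two holders of index $k$ have the same successors, at most one for each field, so they are equal.

The bags $a_0$ and $a_1$ have no token in common. One of them therefore omits the unique token of index $m_r$. By (i) it is in $\mathsf{Used}$, a contradiction. Hence the indices of tokens are unbounded, the model is infinite, and $u\in L$.

Conversely, let $u\in L$. Expand $\mathcal G_\omega$ by a run with infinitely many marks. Add holders $h_k$ for $k\in\mathbb N$, with $\mathsf{idx}(h_k)=k$ and $\mathsf{prev}(h_{k+1})=h_k$. The tokens are $t_s=h_{m_s}$.

Give the holder at the $j$-th fill position, for $j\ge1$, a bag in $\mathsf{Used}$. It contains $t_s$ exactly when $2^{s-1}$ occurs in the binary expansion of $j$. If $s$ marks precede this position, then $j\le2^s-1$, so all its tokens have smaller indices.

Let $\mathsf{Even}$ hold of the $t_s$ with $s$ even. Add two unused bags $a_0$ and $a_1$, containing the even and the odd tokens respectively. They are infinite, so they differ from all the other bags.

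The resulting structure is keyed and its fields are functional. It is well-founded, since a path from a holder meets only holders of smaller index. It satisfies $K_u$ and avoids $Q$. $\square$

The upper bound needs an argument, because the existence of a countable *well-founded* model is on its face a $\Sigma^1_2$ statement.

**Proposition 8 (Bounded rank).** *If an $\mathcal{ALC}^\Omega$ knowledge base $K$ has a we-model avoiding $q$, then it has a countable one avoiding $q$ in which every element has rank below $\omega\cdot3$.*

*Proof.* Regard the model as a model of $K^T$, and take a countable elementary substructure. After collapsing, its domain is a transitive set. Call an element *low* if its rank is finite, and *high* otherwise. Let $S$ consist of the low elements and the values of the individual names of $K^T$. Define $\mathit{cl}$ as in Section 4.

The new domain consists of $S$ and the nonempty finite sequences of high elements. Let $\theta$ fix $S$ and send a sequence to its last entry. Individual names keep their values. Pull back all concept names, and all roles other than $e$, along $\theta$. The members of $s\in S$ are all the preimages of its old members.

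For a sequence $\sigma$ ending in $x$, choose $X_\sigma\subseteq x$ containing a witness for each concept $\exists e.D\in\mathit{cl}$ true at $x$. We also require the following.

- If $x$ has a high member, then $X_\sigma$ is finite and contains a high member.
- Otherwise $x$ is an infinite set of low elements. In this case the sets $X_\sigma$ are pairwise distinct and differ from all elements of $S$. This is possible because there are countably many sequences, and continuum many choices for each.

The members of $\sigma$ are the low elements of $X_\sigma$ and the sequences $\sigma y$ for high $y\in X_\sigma$.

The map $\theta$ is a surjective homomorphism, so the new structure is well-founded and avoids $q$. Witnesses have been kept, so the concepts of $\mathit{cl}$ are preserved. Axiom (1) and the role assertions hold as in Proposition 2.

A sequence of the first kind is distinguished from all other elements by a member $\sigma y$, again as in Proposition 2. Sequences of the second kind are distinguished by the choice of $X_\sigma$. Elements of $S$ still have different members because $\theta$ is onto. So the structure is extensional.

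Low elements keep their ranks. The members of a sequence are low elements and finitely many sequences. By well-founded induction, its rank is below $\omega\cdot2$. Only finitely many elements remain, so all ranks are below $\omega\cdot3$. $\square$

**Theorem 2.** *CQ entailment in $\mathcal{ALC}^\Omega_{we}$ is $\Pi^1_1$-complete. Hardness holds for one fixed $\mathcal{LC}^\Omega$ TBox and one fixed CQ, with ABoxes consisting of axioms $A\in B$ between concept names.*

*Proof.* By Propositions 1 and 8, non-entailment amounts to the existence of two objects: a countable extensional model of $K^T$ avoiding $q$, and a map from it into $\omega\cdot3$ that decreases along $e$. This is a $\Sigma^1_1$ condition.

For hardness, encode $K_u$ and $Q$. By Propositions 4 and 7, $u\in L$ exactly when $K_u^\circ\not\models_{we}q^\circ$. Only the ABox depends on $u$. $\square$

## 6 Discussion

Call a translation *query-preserving* if it maps each pair $(K,q)$ to an instance of the target reasoning problem with the same answer. It may change both the knowledge base and the query. Section 4 and the two theorems give the following answer to the question in [11].

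**Corollary 2.** *For CQs with membership atoms:*

1. *There is a computable query-preserving translation of $\mathcal{ALC}^\Omega_e$ into $\mathcal{ALCOI}$. None runs in primitive recursive time, even on $\mathcal{LC}^\Omega$.*
2. *Under the we-semantics, $\mathcal{LC}^\Omega$ has no computable query-preserving translation into any arithmetical problem. This excludes every description logic that embeds effectively into first-order logic. It also excludes derivability in $\Omega$, or in any other recursively axiomatized theory.*

Propositions 4 and 7 also give an $\mathcal{LC}^\Omega$ knowledge base and a query that holds in all its finite we-models but fails in an infinite one.

Well-foundedness alone is much cheaper. The knowledge base $K^T$, the negation of $q$ and the well-foundedness of $e$ are all expressible in guarded negation fixpoint logic with constants. Satisfiability for that logic is in 2ExpTime [1]. So undecidability requires the two principles together.

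The proposal of the we-semantics in [11] rests on the decidability of unquantified set theory with the power-set [6]. That decidability is lost on adding a single negative clause.

**Corollary 3.** *There is a fixed conjunction $\psi$ of membership atoms for which the following problem is $\Sigma^1_1$-hard. Given a conjunction $\varphi$ of atoms in the language of $\Omega$, decide whether $\varphi\wedge\forall\bar y\,\neg\psi$ is satisfiable by well-founded sets.*

*Proof.* Take $K_u^\circ$ and $q^\circ$ from Theorem 2. Use a variable $x$ for the domain and a variable $x_A$ for each concept name. As in [11], turn each concept $C$ into a term $C^S$, taking complements within $x$ and replacing $\mathtt{Pow}$ with $\mathit{Pow}$.

Let $\varphi$ consist of $x\subseteq\mathit{Pow}(x)$, all atoms $x_A\subseteq x$, an atom $C^S\cap x\subseteq D^S$ for each inclusion, and an atom $x_A\in x_B$ for each ABox axiom. Since $x$ is transitive, induction shows that $C^S\cap x$ is the extension of $C$. So the solutions of $\varphi$ describe exactly the we-models of $K^\circ_u$.

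Obtain $\psi$ from $q^\circ$ by replacing $A(y)$ with $y\in x_A$, and by adding $y\in x$ for each query variable $y$. $\square$

Our main results concern conjunctive queries, whereas [11] treats satisfiability, subsumption and instance checking. The encoding also gives a simple lower bound for satisfiability. It rules out a polynomial-time translation into $\mathcal{ALCOI}$ even for this task, unless ExpTime = NExpTime.

**Proposition 9.** *Satisfiability of $\mathcal{LC}^\Omega$ knowledge bases is NExpTime-hard under both the e-semantics and the we-semantics.*

*Proof.* We reduce from tiling a $2^n\times2^n$ square with a prescribed initial segment, using binary counters as in [21]. An $\mathcal{ALC}$ TBox of polynomial size gives each element two $n$-bit coordinates $(i,j)$ and a tile that respects the initial segment. It requires a left successor exactly when $i>0$. Every left successor has coordinates $(i-1,j)$ and a compatible tile. Down successors are treated in the same way, and there are no other successors. The ABox asserts an element with both coordinates $2^n-1$.

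In a keyed model every pair of coordinates occurs, and by induction on $i+j$ it occurs only once. This gives a tiling. Conversely, a tiling is a finite record structure. Apply Proposition 4 with $Q=\emptyset$, in which case the proof of part (1) does not use the query. $\square$

## 7 Related work

The closest work is that of Giordano and Policriti [11]. It supplies the logic, the translation $K^T$ and the question studied here. The representation of a role by two membership steps is due to D'Agostino, Montanari and Policriti [8], and is adapted to $\mathcal{LC}^\Omega$ in [11]. Section 5.1 adds tags so that extensionality acts as a key on records. Replacing a union of queries by one query over an enlarged structure is a known device; see Gottlob and Papadimitriou [12] and Bourhis, Morak and Pieris [3].

Motik [15] proved that metamodelling in OWL Full is undecidable. His proof uses the freedom to make statements about the logical vocabulary, which is absent here. Martínez, Rohrer and Severi [14] showed that consistency remains ExpTime-complete when $\mathcal{ALC}$ can equate named individuals with concepts over well-founded sets. Zalewski and Hitzler [22] study extensional metamodelling without well-foundedness, and find that in many cases it does not increase complexity. Our lower bounds exploit the fact that $\mathtt{Pow}$ exposes anonymous sets to extensionality. Query answering has been studied under a HiLog-style semantics by De Giacomo, Lenzerini and Rosati [9], and through a stratified fragment of set theory by Cantone, Nicolosi-Asmundo and Santamaria [7].

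Calvanese, De Giacomo and Lenzerini [4] obtain undecidability by using an inequality in a query to enforce a grid. In our setting inequality is unavailable, and the grid has to provide its own positive substitute, $\prec$.

Parlamento and Policriti proved undecidability results for restricted quantified formulas of set theory [17]. They also showed how a restricted universal formula about two sets can force infinity [16]. The two bags of Section 5.4 are inspired by the latter result, with a counting argument doing the work of the quantified conditions.

The upper bound follows a familiar principle from coverability, namely that sufficiently large values can be treated as infinite [13, 18]. Its quantitative part uses controlled descending sequences [10]. Barguñó et al. [2] use a related pumping argument on heights, for finite trees with global equality and disequality constraints.

## 8 Conclusions

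For conjunctive queries with membership atoms, the translation of $\mathcal{ALC}^\Omega$ into $\mathcal{ALCOI}$ extends to extensional sets, and Ackermannian time is both necessary and sufficient. It has no computable extension to well-founded extensional sets, where entailment is $\Pi^1_1$-complete.

Two cases remain open. Over pure hypersets, where bisimilar sets are equal, Theorem 1 gives Ackermann-hardness, but we have not proved decidability: the models built in Proposition 2 are extensional and may still contain distinct bisimilar elements. We have also not treated universes with an unlimited supply of urelements that behave as copies of the empty set. There the tags of Section 5.1 are no longer unique.
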